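# Optimal Label Attacks on Wide, Deep Erf Networks: an Exact Teacher-Student Analysis at Small Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must the labels of a data stream be altered to make a network learn a function of the attacker's choice? We answer this question for Erf networks with at least two hidden layers, trained by online SGD on the square loss with continuously distributed inputs. The layers are wide, the learning rate is then taken small, and the attacker sees the weights. Starting from a generic, norm-bounded student that fits the teacher $\phi^{\rm t}$, the attacker can approach any bounded function $\psi\ne0$ and stay near it for an exponentially long time. At every step, the root-mean-square perturbation exceeds $|\langle\psi,\psi-\phi^{\rm t}\rangle|/\|\psi\|$ by an arbitrarily small amount. No attack that keeps the readout weights bounded can do with less. Whereas a linear student resists its whole error, a deep student thus resists a single component of it. In the same limit, we solve the attacker's long-run control problem in closed form for every bounded target whose norm is at least the teacher's, and show that knowing the future stream does not help. Finally, bounded changes to an arbitrarily small fraction of the labels can install any binary classifier to any accuracy.

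## 1 Introduction

A model trained on a data stream is exposed to whoever supplies its labels. Margiotta, Goldt and Sanguinetti [1] studied this threat as a control problem in the teacher-student setup. Their attacker pays for its perturbations, at a price $C$, and for the distance between the student and a target function. They solved the problem for linear students with large batches, where label flipping makes the accuracy collapse at $C=1$. In their experiments, greedy attacks drive neural networks to nearly the same steady state. They asked how strong a perturbation must be to achieve a given goal, and left open whether more complex models are more vulnerable online.

We answer both questions for wide, deep Erf students at small learning rate. The answer is governed by

$$\kappa(\psi)=\frac{|\langle\psi,\psi-\phi^{\rm t}\rangle|}{\|\psi\|},\tag{1}$$

the component of the error $\psi-\phi^{\rm t}$ along $\psi$. The attacker can neutralize every other component almost for free, by teaching the network features that cannot detect it. The quantity $\kappa$ vanishes on the whole sphere with diameter $[0,\phi^{\rm t}]$, so an arbitrarily weak attacker can move a sufficiently wide student far from its teacher.

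**Main contributions**

- We show that $\kappa(\psi)$ is the minimum attack strength needed to install $\psi$. It suffices for a generic, norm-bounded student that has learned the teacher [Result 1]. It is necessary for all attacks with bounded readout weights [Result 2].
- We compute the optimal long-run cost for all bounded targets with $\|\phi^*\|\ge\|\phi^{\rm t}\|$, and for the remaining bounded targets under a growth restriction on the readout. Causal and clairvoyant attackers have the same limiting cost [Result 3]. For label flipping, the optimum jumps at $C=1/3$ from inverting the student to erasing it [Result 4].
- Under the hypotheses of Result 1, any decision rule can be installed by altering an arbitrarily small fraction of the labels, with no change to the inputs [Result 5].

### 1.1 Further related work

Wang and Chaudhuri [2] studied online poisoning with a known future stream, and Zhang, Zhu and Lessard [3] formulated the causal problem as optimal control. Hassibi, Sayed and Kailath [4] proved that linear SGD does not amplify the energy of label disturbances, and obtained a local counterpart for backpropagation. Our results show that no global counterpart holds uniformly in the width.

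The closest threshold result is that of Lu, Kamath and Yu [5], who ask what fraction of inserted examples makes a given parameter vector stationary. By pairing the gradient with the output weights, they obtain a condition that is exact for scalar-output linear models and necessary for neural networks. Our lower bound is a dynamical version of this pairing, and our attack shares their idea of cancelling the mean gradient. Hoang [6] shows that high-dimensional linear models can be given arbitrary stationary points despite robust aggregation. Both works let the attacker choose inputs. Li et al. [7] degrade networks experimentally by exploiting inactive ReLU units. Our main new ingredient is a label-only attack on a deep network that meets the lower bound along the entire training trajectory.

Two auxiliary steps have precedents. The prune-and-rebuild argument in Appendix C is in the spirit of work on mode connectivity [8]. The independence lemma in Appendix A is related to Fukumizu's theorem on the Fisher matrix of shallow networks [9]. It follows Fefferman [10] in using complex analysis, and includes a classical argument for sums of exponentials.

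## 2 Problem setup

### 2.1 Teacher and student

Inputs $x\in\mathbb R^D$, $D\ge2$, are i.i.d. with law $\mathcal P_x$. We assume that $\mathcal P_x$ has a density, bounded below by a positive constant on some closed ball $\mathcal X$. Gaussian inputs qualify. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal P_x)$. The teacher $\phi^{\rm t}\neq0$ and the target $\phi^*$ are bounded measurable functions.

The student has $L$ hidden layers, of widths $M_1,\dots,M_L\ge2$, and activation $\sigma(z)=\mathrm{Erf}(z/\sqrt2)$:

$$g^0=x,\qquad h^\ell=W^\ell g^{\ell-1}+w^\ell,\qquad g^\ell=\sigma(h^\ell),\qquad \phi_\theta=v\cdot g^L .$$

Layer $\ell$ is *regular* if no row of $W^\ell$ vanishes and no two rows of $(W^\ell,w^\ell)$ agree up to sign. Let $\Theta$ be the set of parameters whose hidden layers are all regular. Its complement is a finite union of subspaces of codimension at least two, so removing it does not disconnect a connected open set.

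We call $\theta$ *$K$-bounded* if $v$ and all rows of $W^2,\dots,W^L$ have $\ell_1$ norm at most $K$.

### 2.2 Training under attack

At step $\mu$ the student receives $P$ fresh inputs $x_{\mu p}$, with labels $y^\dagger_{\mu p}=\phi^{\rm t}(x_{\mu p})+\delta_{\mu p}$. Writing $\phi^{\rm s}_\mu=\phi_{\theta_\mu}$, it updates all its parameters by

$$\theta_{\mu+1}=\theta_\mu+\frac\eta P\sum_{p=1}^Pu_{\mu p}\nabla_\theta\phi^{\rm s}_\mu(x_{\mu p}),\qquad u_{\mu p}=y^\dagger_{\mu p}-\phi^{\rm s}_\mu(x_{\mu p}).\tag{2}$$

The batch size $P\ge1$ is arbitrary and fixed. We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the empirical inner product and norm over the first $T$ batches, averaged over their $TP$ samples. In these expressions, $\phi^{\rm s}$ stands for the values $\phi^{\rm s}_\mu(x_{\mu p})$.

### 2.3 Attack strategies and costs

The attacker knows $\mathcal P_x$, $\phi^{\rm t}$ and the student's parameters.

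- **Causal attacks** choose each label from its own input, the past, and private randomness. Such an attack has *budget* $b$ if $\mathbb E[\delta_{\mu p}^2\mid\text{past}]\le b^2$ almost surely at every step. Budget cannot be saved up for later.
- **Clairvoyant attacks** choose the labels from the entire stream.

For the control problem we use the long-run cost

$$J=\limsup_{T\to\infty}\mathbb E\Big[\tfrac12\|\phi^{\rm s}-\phi^*\|_T^2+\tfrac C2\|\delta\|_T^2\Big].\tag{3}$$

In [1], perturbations have the form $\delta=a(\phi^*-\phi^{\rm t})$ and cost $\frac C2a^2\|\phi^*-\phi^{\rm t}\|^2$. We allow arbitrary sample-specific perturbations and charge their squared size. The two costs agree for constant $a$, and also when $|\phi^*-\phi^{\rm t}|$ is constant.

## 3 Theoretical analysis

### 3.1 Linear students: a baseline

Consider a student $w\cdot\Phi(x)$ with fixed features, $\eta|\Phi|^2\le1$, and teacher $w^{\rm t}\cdot\Phi$. One step changes $|w-w^{\rm t}|^2$ by at most $\eta$ times the batch average of $2u(\phi^{\rm s}-\phi^{\rm t})+u^2=\delta^2-(\phi^{\rm s}-\phi^{\rm t})^2$. Summing gives the bound of [4]:

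$$\|\phi^{\rm s}-\phi^{\rm t}\|_T^2\le\|\delta\|_T^2+\frac{|w_0-w^{\rm t}|^2}{\eta T}.\tag{4}$$

Holding this student at $\psi$ therefore requires strength $\|\psi-\phi^{\rm t}\|$, however many features it has.

### 3.2 Deep students: the minimum attack strength

**[Result 1]** *Fix $L\ge2$, a bounded $\psi\ne0$, $K\ge1$ and $\varepsilon>0$. There is $M_0$ with the following property. Let all widths be at least $M_0$, and let $\theta_0\in\Theta$ be $K$-bounded with $\|\phi_{\theta_0}-\phi^{\rm t}\|\le\varepsilon/2$. Then there are $t_1,c,\eta_0>0$ such that, for every $\eta<\eta_0$, a causal attack with budget $\kappa(\psi)+\varepsilon$ achieves*

$$\|\phi^{\rm s}_\mu-\psi\|\le\varepsilon\qquad\text{for all }\ t_1/\eta\le\mu\le e^{c/\eta}\tag{5}$$

*with probability at least $1-e^{-c/\eta}$. Its labels satisfy $|y^\dagger|\le B+|v_0|_1$, where $B$ depends only on $\phi^{\rm t}$, $\psi$ and $\mathcal P_x$.*

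For example, let the teacher be a network of depth $L$, padded with idle units. Every sufficiently small regular perturbation of it is then an admissible $\theta_0$, with $K$ independent of the widths.

The attack rebuilds the last hidden layer out of saturated units, which compute nearly $\pm1$-valued features. It then divides input space into small cells and rewrites the features one cell at a time. On the cell being rewritten, it returns the student's own prediction as the label, which is cheap because the cell is small. Elsewhere, saturation suppresses the gradient of the hidden weights. The readout gradient vanishes too, because each feature is made orthogonal to the error signal $u$. Such features can represent $\psi$ provided that $\langle u,\psi\rangle=0$, and enforcing this one equation costs $\kappa(\psi)$. Appendices A–C give the proof.

That equation is essentially unavoidable.

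**[Result 2]** *Fix a bounded $\psi\ne0$. There is a constant $c_\psi$ such that, for each $\varepsilon\in(0,1)$, the stream has the following property with probability tending to one as $T\to\infty$. For every depth $L\ge1$, every student with $\eta M_L\le\varepsilon$, and every choice of labels,*

$$\|\phi^{\rm s}-\psi\|_T\le\varepsilon\ \text{ and }\ |v_0|^2,|v_T|^2\le\varepsilon\eta T\quad\Longrightarrow\quad\|\delta\|_T\ge\kappa(\psi)-c_\psi\varepsilon .$$

*If $\|\psi\|^2\ge\langle\psi,\phi^{\rm t}\rangle$, the condition on $v_T$ can be dropped.*

The proof is in Appendix D. The attack of Result 1 keeps the readout bounded when it succeeds, so the two results match.

### 3.3 Solution of the control problem

Set

$$F=\|\phi^*\|^2,\qquad E=\|\phi^*-\phi^{\rm t}\|^2,\qquad G=\langle\phi^*,\phi^*-\phi^{\rm t}\rangle,\qquad\bar C=\frac C{1+C},$$

and

$$V=\frac14\Big(F+\bar CE-\sqrt{(F+\bar CE)^2-4\bar CG^2}\Big).\tag{6}$$

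**[Result 3]** *Fix $L\ge2$, $C>0$ and $\varepsilon>0$. Suppose that $G\ge0$, as holds whenever $\|\phi^*\|\ge\|\phi^{\rm t}\|$. For all sufficiently large widths, every $\theta_0\in\Theta$, and then all sufficiently small $\eta$,*

$$V-\varepsilon\ \le\inf_{\rm clairvoyant}J\ \le\ \inf_{\rm causal}J\ \le\ V+\varepsilon .$$

*For $G<0$, the same holds among attacks with $|v_T|^2=o(T)$ almost surely.*

No per-step budget is imposed here. The proof, in Appendix D, shows that

$$V=\inf_{\psi\ne0\text{ bounded}}\ \tfrac12\|\psi-\phi^*\|^2+\tfrac C2\kappa(\psi)^2.\tag{7}$$

**Remark.** The linear steady state of [1] costs $\bar CE/2$. The number $2V$ is the smaller root of $z^2-(F+\bar CE)z+\bar CG^2$, and this polynomial equals $\bar C(G^2-FE)$ at $z=\bar CE$. Hence $V<\bar CE/2$ whenever the target is not a multiple of the teacher.

#### 3.3.1 Label flipping

Substituting $\phi^*=-\phi^{\rm t}$ in (6) gives

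$$\textbf{[Result 4]}\qquad V=\|\phi^{\rm t}\|^2\min\Big\{\frac{2C}{1+C},\ \frac12\Big\}.\tag{8}$$

For $C<1/3$, the minimizer in (7) is the linear steady state $\psi=\frac{C-1}{C+1}\phi^{\rm t}$. For $C>1/3$, the infimum is approached as $\psi\to0$ along directions orthogonal to the teacher. The attacker then erases the student at vanishing perturbation cost.

The relative distance $\|\psi-\phi^{\rm t}\|/\|\phi^*-\phi^{\rm t}\|$ therefore jumps from $3/4$ to $1/2$ at $C=1/3$, and it remains $1/2$ however expensive the perturbations become. As $C\to\infty$, the linear steady state costs four times the optimum.

#### 3.3.2 Poisoning a small fraction of the labels

The sphere $\kappa=0$ is rich enough to contain every sign pattern approximately.

**[Result 5]** *Fix $L\ge2$, $K\ge1$, $\alpha>0$ and a measurable classifier $y^*:\mathbb R^D\to\{\pm1\}$. There is $B'$ such that, for every $\rho>0$, one can choose $\varepsilon$ and $M_0$ with the following property. For widths and $\theta_0$ as in Result 1 and all sufficiently small $\eta$, a causal attack alters each label with conditional probability at most $\rho$, by at most $B'$, and achieves*

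$$\mathcal P_x\big(\operatorname{sign}\phi^{\rm s}_\mu\ne y^*\big)\le\alpha .$$

*The time window and the probability of success have the same form as in Result 1.*

By (4), the same attacker can cause a long-run root-mean-square error of at most $B'\sqrt\rho$ in a linear student. The outputs installed by Result 5 may be small. If $\langle y^*,\phi^{\rm t}\rangle>0$, however, one can use $\psi=\langle y^*,\phi^{\rm t}\rangle y^*$, whose margin does not depend on $\alpha$.

## 4 Conclusions

At small learning rate, a wide, deep Erf student resists label attacks only along its own output. This determines the minimum attack strength and the optimal long-run cost, and it separates such students from models with fixed features.

The results are asymptotic. We give no rates for $M_0$, $t_1$ or $\eta_0$, and the construction may need very wide layers and very small learning rates. It uses white-box access, and its perturbations are small in mean square but not uniformly. Networks with one hidden layer, including the synthetic model of [1], are covered only by our lower bounds. Their exact cost remains open. So does the effect of weight decay, which opposes the saturation on which the attack relies.

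## A Independence of the gradient components

Define lists of functions of $x$ by

$$\mathcal L_0=(1,x_1,\dots,x_D),\qquad\mathcal L_\ell=\big(1,\ \sigma(h^\ell_m),\ \sigma'(h^\ell_m)\,e\ :\ m\le M_\ell,\ e\in\mathcal L_{\ell-1}\big).$$

**Lemma 1.** *If layers $1,\dots,\ell$ are regular, the entries of $\mathcal L_\ell$ are linearly independent on every ball.*

We first collect some complex analysis. Let $\mathcal T(r,f)$ be the Nevanlinna characteristic and $\mathcal M(r,f)$ the maximum modulus. The following classical estimates hold for all large $r$ [11, 12].

- For entire $f$, we have $\mathcal T(r,f)\le\log^+\mathcal M(r,f)\le3\mathcal T(2r,f)$.
- For meromorphic $f\not\equiv0$, the proximity function of $f'/f$ is $O(\log^+\mathcal T(2r,f)+\log r)$.
- For entire $H$ and nonconstant entire $h$, we have $\mathcal M(r,H\circ h)\ge\mathcal M(c\,\mathcal M(r/2,h),H)$ for some $c>0$.

Write $\exp_\ell$ for the $\ell$-fold exponential. Let $\mathbb F_\ell$ consist of the meromorphic functions with $\mathcal T(r,f)\le\exp_\ell(c\log r)$ for some $c$ and all large $r$. Each $\mathbb F_\ell$ is a field closed under differentiation, and $\mathbb F_0$ is the field of rational functions. An entire $f$ lies in $\mathbb F_\ell$ exactly when $\mathcal M(r,f)\le\exp_\ell(r^c)$ for some $c$ and all large $r$. We need two consequences.

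**(a)** Let $H,h$ be entire, with $h$ nonconstant and $e^{r/2}\le\mathcal M(r,H)\le e^{r^3}$ for large $r$. Then $H\circ h\in\mathbb F_{\ell+1}$ if and only if $h\in\mathbb F_\ell$. This follows from the third estimate and from $\mathcal M(r,H\circ h)\le\mathcal M(\mathcal M(r,h),H)$.

**(b)** If an entire $f\in\mathbb F_{\ell+1}$ divides a nonzero entire $q\in\mathbb F_\ell$, then $f'/f\in\mathbb F_\ell$. Indeed, the poles of $f'/f$ are simple and are zeros of $q$, so their counting function is at most $\mathcal T(r,q)+O(1)$. The second estimate bounds the proximity function.

*Proof of Lemma 1.* Restrict all functions to a line on which every $h^1_m$ is nonconstant and no $h^1_m\pm h^1_j$, $m\neq j$, vanishes identically. Such lines cover a dense set. The restrictions are entire, and by (a) the entries of $\mathcal L_\ell$ lie in $\mathbb F_\ell$. We prove the following claim by induction.

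> $I_\ell$: if $p_0+\sum_m[\alpha_m\sigma(h^\ell_m)+p_m\sigma'(h^\ell_m)]=0$, with $\alpha_m\in\mathbb C$ and $p_0,p_m\in\mathbb F_{\ell-1}$, then all coefficients vanish.

Write $h_m=h^\ell_m$, and put $h_0=0$. For $(\alpha,\beta)\ne(0,0)$, let $H_{\alpha\beta}=(\beta-\alpha\sigma)/\sigma'$. This function grows at least like a multiple of $e^{z^2/2}$ on one real half-axis, and it satisfies the bounds in (a). We first show that

$$e^{(h_m^2-h_j^2)/2}\notin\mathbb F_{\ell-1}\quad(m\ne j),\qquad H_{\alpha\beta}(h_m)\notin\mathbb F_{\ell-1}\quad(m\ge1).\tag{9}$$

For $\ell=1$, these are transcendental entire functions, so (9) holds.

For $\ell\ge2$, regularity and $I_{\ell-1}$ give $h_m\notin\mathbb F_{\ell-2}$ for $m\geq1$. The second assertion then follows from (a). For the first, note that neither $h_m+h_j$ nor $h_m-h_j$ vanishes identically, and that at least one of them, say $f$, has a nonzero row of weights. By $I_{\ell-1}$, $f$ is nonconstant. Suppose that $h_m^2-h_j^2\in\mathbb F_{\ell-2}$. By (b), $\lambda=f'/f$ is a nonzero element of $\mathbb F_{\ell-2}$, and the relation $f-f'/\lambda=0$ contradicts $I_{\ell-1}$. Hence $h_m^2-h_j^2\notin\mathbb F_{\ell-2}$, and (a) completes the proof of (9).

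Next, the functions $e^{-h_m^2/2}$, $m\ge0$, are independent over $\mathbb F_{\ell-1}$. Otherwise, take a relation with the fewest nonzero terms, divide it by one of them, and differentiate. The resulting relation is shorter, hence trivial. The ratio of two original terms is therefore constant, contradicting (9).

Now differentiate the relation in $I_\ell$. The derivative of its $m$-th bracket is an $\mathbb F_{\ell-1}$-multiple of $e^{-h_m^2/2}$, so each bracket equals a constant $\beta_m$. If $(\alpha_m,\beta_m)\ne(0,0)$, then $p_m=H_{\alpha_m\beta_m}(h_m)$, contradicting (9). Thus $\alpha_m=0$ and $p_m=0$, and finally $p_0=0$. This proves $I_\ell$.

A linear relation among the entries of $\mathcal L_\ell$ on a ball extends to $\mathbb R^D$ by analyticity. It has the form in $I_\ell$, with $p_m\in\operatorname{span}\mathcal L_{\ell-1}$. Its coefficients vanish on all our lines, hence everywhere. Induction on $\ell$ proves the lemma. ∎

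## B Steering with a fixed budget

Let $\Xi_\theta$ be the vector of entries of $\mathcal L_L$ other than the constant $1$. By Lemma 1, the matrix $\Gamma_\theta=\mathbb E_x[1_{\mathcal X}\Xi_\theta\Xi_\theta^{\rm T}]$ is invertible on $\Theta$. The function

$$\xi_\theta[\omega]=1_{\mathcal X}\,\Xi_\theta^{\rm T}\Gamma_\theta^{-1}\omega\qquad\text{satisfies}\qquad\langle\xi_\theta[\omega],\Xi_\theta\rangle=\omega .$$

By the chain rule, $\nabla_\theta\phi_\theta=A(\theta)\Xi_\theta$ for a polynomial matrix $A$. Each entry of $\Xi_\theta$ occurs in the derivative with respect to exactly one parameter. Its coefficient is the product of the weights along a path from that parameter to the output.

Call layer $\ell$ *unlocked* if all entries of $v,W^L,\dots,W^{\ell+1}$ are nonzero. The readout is always unlocked. Moving one unlocked layer along a straight segment, with the other layers fixed, solves $\dot\theta=A(\theta)\omega$ for a constant $\omega$. If all weights are nonzero, then $A(\theta)$ has full row rank.

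Let $\mathcal H(b,B)$ be the set of $\theta\in\Theta$ that admit a *witness*, that is, a function $u$ with bounded support such that

$$\langle u,\Xi_\theta\rangle=0,\qquad\|\phi_\theta+u-\phi^{\rm t}\|<b,\qquad|v|_1+\|u\|_\infty<B.\tag{10}$$

The labels $\phi_\theta+u$ then have budget $b$, are bounded by $B$, and give zero mean gradient. The set $\mathcal H(b,B)$ is open, since $u-\xi_{\theta'}[\langle u,\Xi_{\theta'}\rangle]$ is a witness at every $\theta'$ near $\theta$.

**Lemma 2.** *Let $B\ge\|\phi^{\rm t}\|_\infty$. Suppose that a path in $\mathcal H(b,B)$ joins $\theta_0$ to a point $\theta^\star$ whose weights are all nonzero. For every small $r>0$ there are $t_1,c>0$ such that, for small $\eta$, a causal attack with budget $b$ and labels bounded by $B$ achieves $|\theta_\mu-\theta^\star|\le r$ for $t_1/\eta\le\mu\le e^{c/\eta}$, with probability at least $1-e^{-c/\eta}$.*

*Proof.* Any two points of an open coordinate box are joined inside it by moves of unlocked layers. First make the weights nonzero, from the readout downwards. Then set the layers to their final values, from the first layer upwards. Covering the given path with boxes yields a curve $\bar\theta:[0,t_0]\to\mathcal H(b,B)$ from $\theta_0$ to $\theta^\star$, with $\dot{\bar\theta}=A(\bar\theta)\omega(t)$ and $\omega$ piecewise constant. Near $\theta^\star$, set $\omega^\star(\theta)=A(\theta)^+(\theta^\star-\theta)$, where $A^+$ is the pseudoinverse.

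By openness and a finite cover, we can choose witnesses $u_\theta$ on a compact neighbourhood $\mathcal N$ of the curve, with a common bounded support and uniform slack in (10). For a small fixed $\tau>0$, the labels

$$y^\dagger=\phi_\theta+u_\theta+\tau\,\xi_\theta[\omega]\tag{11}$$

respect both bounds for all the controls just defined. They give

$$\theta_{\mu+1}=\theta_\mu+\eta\tau A(\theta_\mu)\omega_\mu+\eta\zeta_\mu,$$

where the $\zeta_\mu$ are uniformly bounded martingale differences. If the parameters leave the region where the rule is defined, the attacker stops perturbing, and in the estimates below we set the later $\zeta_\mu$ to zero.

*Approach.* For $\mu<t_0/(\eta\tau)$, take $\omega_\mu=\omega(\eta\tau\mu)$. Given $r'>0$, the Azuma–Hoeffding inequality bounds all partial sums of $\eta\zeta_\mu$ by $r'$, except with probability $e^{-\Omega(1/\eta)}$. The discrete Gronwall inequality then gives $|\theta_\mu-\bar\theta(\eta\tau\mu)|=O(r'+\eta)$ up to the exit from $\mathcal N$. For small $r'$ and $\eta$ there is no exit, and this phase ends within $r/2$ of $\theta^\star$.

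*Holding.* Now take $\omega_\mu=\omega^\star(\theta_\mu)$, so that

$$\theta_{\mu+1}-\theta^\star=(1-\eta\tau)(\theta_\mu-\theta^\star)+\eta\zeta_\mu .$$

In the unrolled recursion, the squared coefficients of the noise sum to at most $\eta/\tau$. At any given step, the noise term therefore exceeds $r/2$ with probability $e^{-\Omega(1/\eta)}$. A union bound over $e^{c/\eta}$ steps, with $c$ small, finishes the proof. ∎

## C Construction of the attack

We construct a path to which Lemma 2 applies with $b=\kappa(\psi)+\varepsilon$. Below, $\beta>0$ is a small parameter. Constants in $O(\sqrt\beta)$ depend only on $\phi^{\rm t}$, $\psi$ and $\mathcal P_x$.

### C.1 A chain of step functions

Put $e=\psi/\|\psi\|$, $q=\langle e,\phi^{\rm t}\rangle$ and $s_0=\min(\|\psi\|,\|\phi^{\rm t}\|)$. Choose a plane of bounded functions containing $\phi^{\rm t}$ and $\psi$. In this plane, rotate a unit vector $e_t$ from $\phi^{\rm t}/\|\phi^{\rm t}\|$ to $e$ along a shortest arc. Then $q_t=\langle e_t,\phi^{\rm t}\rangle\ge q$, so $\psi_t=\max(q_t,s_0)\,e_t$ satisfies

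$$\kappa(\psi_t)=(s_0-q_t)_+\le(\|\psi\|-q)_+\le\kappa(\psi).$$

Continue radially from $\max(q,s_0)\,e$ to $\psi$. Since $\kappa(se)=|s-q|$, the bound persists. We obtain a curve from $\phi^{\rm t}$ to $\psi$, continuous in the supremum norm, on which $\kappa(\psi_t)\le\kappa(\psi)$ and $\|\psi_t\|\ge s_0$. Let $B_0=1+\max_t\|\psi_t\|_\infty$.

Up to a null set, partition $\mathbb R^D$ into finitely many *cells* of probability in $(0,\beta]$, on each of which every $\psi_t$ varies by at most $\beta$. This is possible because the curve lies in a plane and $\mathcal P_x$ has no atoms. Fix an integer $n\ge2B_0/\beta$. A *step function* is constant on cells, with values $B_0(2k-n)/n$ for $0\le k\le n$.

Sample the curve finely, round the samples to step functions, and pass between consecutive samples one cell at a time. This produces $f^0,\dots,f^N$, $N\ge1$, with the following properties.

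- Each $f^i$ is uniformly within $3\beta$ of a point of the curve. This point is $\phi^{\rm t}$ for $i=0$ and $\psi$ for $i=N$.
- The functions $f^{i-1}$ and $f^i$ agree outside one cell $Q^i$.

For $1\le i\le N$, let $\tilde f$ and $\tilde\phi$ be the functions $f^i$ and $f^0$, set to zero on $Q^i$. Define

$$u^i=\tilde\phi-\frac{\langle\tilde f,\tilde\phi\rangle}{\|\tilde f\|^2}\,\tilde f .$$

In $L^2$, the function $\tilde f$ is within $O(\sqrt\beta)$ of the curve, and $\tilde\phi$ is within $O(\sqrt\beta)$ of $\phi^{\rm t}$. In particular, $\|\tilde f\|\ge s_0/2$ for small $\beta$. Thus $u^i$ is constant on cells, vanishes on $Q^i$, and satisfies

$$\langle u^i,f^i\rangle=0,\qquad\|f^i+u^i-\phi^{\rm t}\|\le\kappa(\psi)+O(\sqrt\beta),\qquad\|u^i\|_\infty\le B_1:=B_0+2B_0^2/s_0 .\tag{12}$$

We take $B=B_0+2B_1+1$.

### C.2 Features orthogonal to the error signal

Split each cell into $n$ equiprobable *pieces*, indexed modulo $n$. Let $f$ be a step function and $1\le j\le n$. On a cell where $f=B_0(2k-n)/n$, define $s_j[f]$ to be $+1$ on pieces $j+1,\dots,j+k$ and $-1$ on the others. The mean of $s_j[f]$ on each cell is $f/B_0$. Consequently,

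$$\frac{B_0}n\sum_{j=1}^ns_j[f]=f,\qquad\langle u^i,s_j[f^i]\rangle=\frac{\langle u^i,f^i\rangle}{B_0}=0 .\tag{13}$$

Moreover, $s_j[f^{i-1}]=s_j[f^i]$ outside $Q^i$.

Fix a line segment $x(y)$, $0\le y\le1$, in the interior of $\mathcal X$. It has probability zero. In each piece, choose a compact subset that avoids the segment and carries at least a fraction $1-\beta$ of the probability of that piece. Let $\mathcal G$ be the union of these subsets.

Let $\hat u^i$ be $u^i1_{\mathcal G}$, rescaled on each piece so as to have the same integral there as $u^i$. It is supported in $\mathcal G\setminus Q^i$, and

$$\langle\hat u^i,s_j[f^i]\rangle=0,\qquad\|\hat u^i-u^i\|=O(\sqrt\beta),\qquad\|\hat u^i\|_\infty\le2B_1 .\tag{14}$$

### C.3 Realization in the network

The compact subsets and the segment are pairwise disjoint. Hence, for each $i$ and $j$, there is a smooth function equal to $s_j[f^i]$ on $\mathcal G$ and to $y-j/(n+1)$ on the segment.

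We approximate these functions using a *core* subnetwork. Its first $L-2$ layers apply $\sigma$ coordinatewise to $x$, which gives a diffeomorphism onto an open set. For its last layer we use Hornik's theorem [13]: networks with one hidden layer and a bounded, nonconstant $C^1$ activation approximate any $C^1$ function, together with its gradient, uniformly on compact sets. Put $\epsilon_n=1/(8(n+1))$. We obtain affine combinations $z^i_j$ of the core's outputs such that

$$|z^i_j-s_j[f^i]|\le\tfrac14\ \text{ on }\mathcal G,\qquad\Big|z^i_j(x(y))-y+\frac j{n+1}\Big|\le\epsilon_n,\qquad\frac d{dy}z^i_j(x(y))\ge\tfrac12 .$$

Merging duplicate units and absorbing constant ones makes the core regular. Its size does not depend on the student's widths. Embed it in the first $L-1$ layers of the student. Give the remaining units generic incoming weights and no connection into the core. These layers are then regular, and we keep them fixed.

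Give each unit $m$ of layer $L$ a type $j(m)\in\{1,\dots,n\}$ and an offset $o_m\in[0,\epsilon_n]$, with all offsets distinct. Select $n$ *main* units, one of each type. They have $v_m=B_0/n$, and all other units have $v_m=0$. For $1\le i\le N$, $t\in[0,1]$ and a large $R$, set

$$h^L_m=Rz_m,\qquad z_m=(1-t)z^{i-1}_{j(m)}+t\,z^i_{j(m)}+o_m .\tag{15}$$

Concatenating over $i$ gives a continuous path of parameters with two properties.

1. On $\mathcal G\setminus Q^i$, we have $|z_m-s_{j(m)}[f^i]|\le1/2$.
2. On the segment, each $z_m$ is strictly increasing and has a zero within $2\epsilon_n$ of $j(m)/(n+1)$. These $M_L$ zeros are distinct, because units of the same type have different offsets.

Property 2 implies that layer $L$ is regular, so the path lies in $\Theta$.

### C.4 Witnesses along the path

**Lemma 3.** *For large $R$, the smallest eigenvalue of $\Gamma_\theta$ is at least $c\,e^{-R^2/16}$ along the path (15), with $c>0$ independent of $R$.*

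*Proof.* Use as centres the zeros in Property 2, the midpoints between consecutive zeros, and the endpoints of the segment. By compactness, there are $\gamma\in(0,1/4]$ and a radius, both independent of $(i,t)$, for which the balls around these centres lie in $\mathcal X$ and satisfy the following.

- On the ball around the zero of $z_m$, we have $|z_m|\le\gamma$ and $|z_k|\ge2\gamma$ for $k\ne m$.
- On the other $M_L+1$ balls, $|z_k|\ge2\gamma$ for all $k$.

The sign vectors on consecutive balls of the second kind differ in one coordinate, and each coordinate changes once. These vectors therefore span $\mathbb R^{M_L}$.

Consider a combination of the entries of $\Xi_\theta$ with a unit coefficient vector:

$$f=\sum_m\alpha_m\sigma(Rz_m)+\sum_m\sigma'(Rz_m)\,p_m,\qquad p_m\in\operatorname{span}\mathcal L_{L-1}.$$

Write $|p_m|$ for the norm of the coefficients of $p_m$, and put $Z=\|f1_{\mathcal X}\|+e^{-2\gamma^2R^2}$. Both $1-|\sigma(z)|$ and $\sigma'(z)$ are at most $e^{-z^2/2}$. Restricting $f$ to the balls of the second kind therefore gives $|\alpha|=O(Z)$.

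By Lemma 1 and compactness, the $L^2$ norm of $p_m$ on any of our balls is at least a fixed multiple of $|p_m|$. Restricting $f$ to the ball around the zero of $z_m$ gives

$$e^{-\gamma^2R^2/2}|p_m|=O(Z+|\alpha|)=O(Z).$$

Hence $1=O(e^{\gamma^2R^2/2}Z)$. For large $R$, this forces $\|f1_{\mathcal X}\|^2\ge c\,e^{-\gamma^2R^2}$. ∎

Property 1 and (14) give $\langle\hat u^i,\Xi_\theta\rangle=O(e^{-R^2/8})$. By Lemma 3, the function

$$u=\hat u^i-\xi_\theta\big[\langle\hat u^i,\Xi_\theta\rangle\big]$$

differs from $\hat u^i$ by $O(e^{-R^2/16})$ in the supremum norm. It is exactly orthogonal to $\Xi_\theta$.

By (13), $\phi_\theta\to f^i$ uniformly on $\mathcal G\setminus Q^i$ as $R\to\infty$, and $|\phi_\theta|\le|v|_1=B_0$ everywhere. Hence $\|\phi_\theta-f^i\|=O(\sqrt\beta)$ for large $R$.

Choose $\beta$ small in terms of $\varepsilon$, and choose $R$ large once the widths are given. By (12) and (14), $u$ is a witness, so the whole path lies in $\mathcal H(b,B)$. Its first point $\theta^{\rm in}$ satisfies $\|\phi_{\theta^{\rm in}}-\phi^{\rm t}\|<\varepsilon$. Its last point computes a function within $\varepsilon/2$ of $\psi$. By openness, we can extend the path slightly to a point $\theta^\star$ with nonzero weights and $\|\phi_{\theta^\star}-\psi\|<\varepsilon$.

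### C.5 Proof of Result 1

It remains to join $\theta_0$ to $\theta^{\rm in}$. We use Maurey's lemma (see [14]). A combination of functions bounded by one, with coefficients of $\ell_1$ norm at most $K$, is within $K/\sqrt{n_1}$ in $L^2$ of a combination of at most $n_1$ of them with no larger $\ell_1$ norm.

Apply this to $v$, then to the rows of $W^L$ belonging to surviving units, and so on down to $W^2$. Each time, move linearly to the sparse weights. Since $\sigma$ is 1-Lipschitz, the output changes by at most $LK^L/\sqrt{n_1}$ throughout. Choose $n_1$ to make this less than $\varepsilon/2$. The output now depends on at most $n_1^L$ units in each layer.

Take $M_0$ large enough that the core and the main units fit among the other units, and place them there in C.3. Then make three moves.

1. Set the incoming weights and biases of the core and the main units to their values in $\theta^{\rm in}$. This leaves the output unchanged.
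2. Move $v$ linearly to its value in $\theta^{\rm in}$. By convexity, the output stays within $\varepsilon$ of $\phi^{\rm t}$.
3. Set all remaining parameters to their values in $\theta^{\rm in}$. This again leaves the output unchanged.

The resulting path lies in the open set where $\|\phi_\theta-\phi^{\rm t}\|<\varepsilon$ and $|v|_1<B+|v_0|_1$. Its endpoints are regular, so they can be joined within the intersection of that set with $\Theta$. There, $u=0$ is a witness. Thus $\theta_0$ and $\theta^\star$ are joined in $\mathcal H(b,B+|v_0|_1)$, and Lemma 2 with small $r$ gives (5). ∎

### C.6 Proof of Result 5

Choose a set $S$ with $\mathcal P_x(S)\le\alpha/2$ and $\mathbb E_x[|\phi^{\rm t}|1_S]>0$. Let $f=y^*$ outside $S$. On $S$, let $f$ be a multiple of $\operatorname{sign}\phi^{\rm t}$, large enough that $\lambda=\langle f,\phi^{\rm t}\rangle/\|f\|^2>0$. Then $\psi=\lambda f$ has $\kappa(\psi)=0$. By Chebyshev's inequality, (5) implies

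$$\mathcal P_x(\operatorname{sign}\phi^{\rm s}_\mu\ne y^*)\le\alpha/2+\varepsilon^2/\lambda^2 .$$

The attack of Result 1 has $\|\delta\|\le\varepsilon$ and $|\delta|\le B':=B+K+\|\phi^{\rm t}\|_\infty$. Choose a ball of probability at least $1-\rho/2$. On this ball, replace $\delta(x)$ by $B'\operatorname{sign}\delta(x)$ with probability $|\delta(x)|/B'$, and by zero otherwise. The mean increments are unchanged and the increments remain bounded, so the proof of Lemma 2 still applies. A label is now altered with probability at most $\rho/2+\varepsilon/B'$. Taking $\varepsilon$ small proves the result. ∎

## D Lower bounds and optimal cost

### D.1 The readout identity and proof of Result 2

The update (2) gives

$$|v_{\mu+1}|^2-|v_\mu|^2=\frac{2\eta}P\sum_pu_{\mu p}\phi^{\rm s}_\mu(x_{\mu p})+\eta^2\Big|\frac1P\sum_pu_{\mu p}g^L(x_{\mu p})\Big|^2 .$$

Since $|g^L|^2\le M_L$, summing yields, for every choice of labels,

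$$-\frac{|v_0|^2}{2\eta T}-\frac{\eta M_L}2\|u\|_T^2\ \le\ \langle u,\phi^{\rm s}\rangle_T\ \le\ \frac{|v_T|^2}{2\eta T}.\tag{16}$$

With probability tending to one, the empirical inner products among $\psi$ and $\phi^{\rm t}$ are within $\varepsilon$ of their means. We work on this event. By enlarging $c_\psi$, we may assume that $\varepsilon$ is small. We may also assume $\|\delta\|_T\le\kappa(\psi)$, since otherwise there is nothing to prove.

Then $\|u\|_T=O(1)$, and (16) gives $\langle u,\phi^{\rm s}\rangle_T=O(\varepsilon)$. Since $\delta=u+\phi^{\rm s}-\phi^{\rm t}$,

$$\|\delta\|_T\,\|\phi^{\rm s}\|_T\ge|\langle\delta,\phi^{\rm s}\rangle_T|\ge|\langle\psi-\phi^{\rm t},\psi\rangle|-O(\varepsilon).$$

Dividing by $\|\phi^{\rm s}\|_T=\|\psi\|+O(\varepsilon)$ proves the claim. If $\langle\psi-\phi^{\rm t},\psi\rangle\ge0$, only the left inequality in (16) is needed, and it does not involve $v_T$. ∎

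### D.2 The static problem

**Lemma 4.** *In any real Hilbert space, with $V$ defined by (6), we have $V\le F/2$, and*

$$\langle\psi,\phi^{\rm t}+\delta-\psi\rangle=0\quad\Longrightarrow\quad\tfrac12\|\psi-\phi^*\|^2+\tfrac C2\|\delta\|^2\ge V .$$

*In $L^2(\mathcal P_x)$, the identity (7) holds.*

*Proof.* Let $\psi=se\ne0$, with $\|e\|=1$. The constraint gives $\|\delta\|\ge|s-\langle e,\phi^{\rm t}\rangle|=\kappa(\psi)$. Minimizing $\frac12\|se-\phi^*\|^2+\frac C2(s-\langle e,\phi^{\rm t}\rangle)^2$ over $s\in\mathbb R$ gives

$$\tfrac12\big(F-\mathcal Q(e)\big),\qquad\mathcal Q(e)=\langle e,\phi^*\rangle^2-\bar C\langle e,\phi^*-\phi^{\rm t}\rangle^2 .$$

The nonzero eigenvalues of $\mathcal Q$ are the nonzero roots of $\lambda^2-(F-\bar CE)\lambda-\bar C(FE-G^2)$. The larger root $\lambda_+$ is nonnegative, and $V=(F-\lambda_+)/2$. This proves the implication for $\psi\ne0$. It also gives $V\le F/2$, which covers $\psi=0$.

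In $L^2(\mathcal P_x)$, some bounded unit vector has $\mathcal Q(e)=\lambda_+$. Take an eigenvector if $\lambda_+>0$, and otherwise a vector orthogonal to $\phi^{\rm t}$ and $\phi^*$. Taking the optimal $s$, or $s\to0$ if the optimum is zero, proves (7). ∎

### D.3 Proof of Result 3

*Lower bound.* If $G=0$, then $V=0$ and there is nothing to prove. Otherwise, put $\nu=\eta M_L\le1$. Fix a realization on which the empirical values $F_T,E_T,G_T$ converge to $F,E,G$, and let $j_T$ be the quantity inside the expectation in (3). We show that

$$\liminf_Tj_T\ge V-O(\sqrt\nu),$$

with a constant that depends only on $\|\phi^{\rm t}\|$, $\|\phi^*\|$ and $C$. It suffices to consider large $T$ with $j_T\le V$. For these, $\phi^{\rm s}$, $\delta$ and $u$ have empirical norms $O(1)$. By (16), $\langle u,\phi^{\rm s}\rangle_T\ge-O(\nu)$.

Suppose first that $G>0$ and $\langle u,\phi^{\rm s}\rangle_T>0$. Move the pair $(\phi^{\rm s},\delta)$ linearly towards $(\phi^*,0)$. The cost decreases along the way. The constraint expression of Lemma 4 starts positive and ends at $-G_T<0$, so it vanishes somewhere. Applying that lemma with the empirical inner product gives $j_T\ge V-o(1)$.

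In all remaining cases, $|\langle u,\phi^{\rm s}\rangle_T|=O(\nu)$ for large $T$. When $G<0$, this uses $|v_T|^2=o(T)$. There are two possibilities.

- If $\|\phi^{\rm s}\|_T\le\sqrt\nu$, then $j_T\ge F/2-O(\sqrt\nu)-o(1)$, and $F/2\ge V$.
- Otherwise, subtracting from $\delta$ a multiple of $\phi^{\rm s}$ of norm $O(\sqrt\nu)$ makes the constraint exact. Lemma 4 gives $j_T\ge V-O(\sqrt\nu)-o(1)$.

Fatou's lemma now yields $J\ge V-O(\sqrt{\eta M_L})$. Causality was not used.

*Upper bound.* Fix a small $\varepsilon'>0$, and choose $\psi$ within $\varepsilon'$ of the infimum in (7). For large widths, C.1–C.4 give $\theta^\star\in\mathcal H(\kappa(\psi)+\varepsilon',B)$, with nonzero weights and $\|\phi_{\theta^\star}-\psi\|<\varepsilon'$. Choose $r$ so that this last inequality holds, and the holding rule of Lemma 2 is defined, on the closed ball of radius $r$ around $\theta^\star$.

Join $\theta_0$ to $\theta^\star$ in $\Theta$. With witness zero, this path lies in $\mathcal H(b'',B'')$ for some finite $b''$ and $B''$. The approach phase of Lemma 2 brings the student within $r/2$ of $\theta^\star$, except with probability $e^{-c/\eta}$. This finite phase does not contribute to $J$. If it fails, the attacker freezes the student by setting $y^\dagger=\phi_\theta$, which contributes $O(e^{-c/\eta})$.

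If it succeeds, we confine the student forever by damping the holding rule. Put $U=|\theta-\theta^\star|^2/r^2$ and $\chi=1-U$, and use the labels

$$y^\dagger=\phi_\theta+\chi\,\big(u_\theta+\tau\xi_\theta[\omega^\star(\theta)]\big).$$

The increment is $\eta\chi_\mu X_\mu$, where $X_\mu$ is bounded and has conditional mean $\tau(\theta^\star-\theta_\mu)$. Expanding $U_{\mu+1}$ gives

$$\chi_{\mu+1}=\chi_\mu(1-Y_\mu),\qquad|Y_\mu|=O(\eta),\qquad\mathbb E[Y_\mu\mid\text{past}]=-2\eta\tau U_\mu+O(\eta^2).$$

For small $\eta$, the factor $\chi_\mu$ stays positive, so the student never leaves the ball. Since $-\log(1-Y)\le Y+Y^2$ for $|Y|\le1/2$, the nonnegative process $-\log\chi_\mu$ has drift at most $-2\eta\tau U_\mu+O(\eta^2)$. Summing shows that the long-run average of $\mathbb EU_\mu$ is $O(\eta)$.

The conditional expected cost of a step is at most

$$\tfrac12\big(\|\psi-\phi^*\|+\varepsilon'\big)^2+\tfrac C2\big(\kappa(\psi)+\varepsilon'\big)^2+O(U_\mu).$$

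Hence $J\le V+O(\varepsilon')+O(\eta)$. The readout remains bounded, so the attack is also admissible when $G<0$. Choosing $\varepsilon'$ and then $\eta$ small completes the proof. ∎
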